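# Thompson sampling is nearly minimax optimal for zero-inflated count outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health studies often measure engagement by a count with many zeros and more than Poisson variation. Liu et al. (2023) paired Thompson sampling with Poisson, negative binomial and zero-inflated regressions. For $d$ features, $K$ interventions and $T$ decisions, they stated Bayesian regret $\tilde O(d\sqrt T)$ and frequentist regret $\tilde O(d\sqrt{T\log K})$, assuming bounded outcomes and a uniformly curved likelihood. We remove both assumptions and lower both rates to
$$O\big(\Gamma\sqrt{dT\log T}\big),\qquad \Gamma=\big(m\min\{m,\log 2K\}\big)^{1/4},\quad m=\min\{K,d\}.$$
The dispersion may be unknown and the contexts may be chosen adaptively. The Bayesian bound holds for unmodified Thompson sampling under every prior. The frequentist bound holds for a sampler that redesigns its belief at each decision, and that is not computationally efficient. For long horizons, a lower bound in each count model matches up to a factor $(\log 2m)^{1/4}$.

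## 1. Introduction

A mobile health (mHealth) app must repeatedly decide whether to contact its user and what to send. Contextual bandits formalize this task. The app observes a context, selects an intervention and records a proximal outcome, whose total it tries to maximize.

Thompson sampling (TS; Thompson, 1933) draws a parameter from the posterior and acts as if the draw were true. Its randomization suits micro-randomized trials. It has been analyzed in generalized linear models by Russo and Van Roy (2014), Kveton et al. (2020) and Perneczky, Abeille and Janz (2026), among others.

Engagement counts often fall outside those models. Zero-inflated Poisson (ZIP) and zero-inflated negative binomial (ZINB) regressions have two linear predictors and a nonconcave log-likelihood. Negative binomial (NB) components also have an unknown dispersion.

Liu et al. (2023) introduced TS-Count for these outcomes. Their Theorems 5.1–5.2 give Bayesian regret of order $d\sqrt T\log T$ for exact posterior sampling. Their Theorems 5.3–5.4 give frequentist regret of order $d\sqrt{T\log(KT)}\log T$ for an inflated Laplace approximation. Wei et al. (2023) also obtain $\tilde O(d\sqrt T)$ for zero-inflated contextual bandits.

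In related models, general methods give order $\sqrt{mdT\log T}$. See Foster and Rakhlin (2020) and Zhang (2022) for frequentist regret, and Neu et al. (2022) for exact TS with binary outcomes and an arbitrary prior. Jin (2026) recently showed that, for Gaussian *linear* rewards and adaptive contexts, the minimax rate is $\Gamma\sqrt{dT}$ up to logarithms. Jin's algorithms apply exponential weights to repaired least-squares estimates. That work covers neither posterior sampling nor nonlinear outcome models.

We prove that exact TS-Count has Bayesian regret $O(\Gamma\sqrt{dT\log T})$ under every prior. Up to logarithms, this is $K^{1/4}\sqrt{dT}$ for $K\le d$, and $d^{3/4}\sqrt T$ for $d\le K\le\mathrm{poly}(d)$. It improves on $\sqrt{mdT\log T}$ by the factor $(m/\log 2K)^{1/4}$ whenever $\log 2K<m$. We also prove a frequentist counterpart and a nearly matching lower bound. The upper bounds hold in a general class of smooth multi-index models.

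The analysis measures the information gained about a short string of *hints* that correct an online estimate. The hints build on Jin's repairs. Measuring information about a compressed or changing target follows Russo and Van Roy (2016), Dong and Van Roy (2018) and Min and Russo (2023). We add three ingredients:

- an information inequality for nonlinear models, whose remainder is a fourth moment of the estimation error;
- a second kind of hint, which controls that moment and replaces concavity of the likelihood;
- random timing of hints, which saves a logarithmic factor.

Section 2 recalls the motivating study and Section 3 sets up the models. Section 4 describes the algorithms, Section 5 states the regret bounds, and Section 6 discusses their limits. All proofs are in the Supplement.

## 2. Motivating Example: the Drink Less Study

The Drink Less trial (Bell et al., 2020) randomized users of an alcohol-reduction app each evening between a notification and none. Liu et al. (2023) modeled the number of screens viewed in the next hour, which was frequently zero.

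That design has $K=2$. For two interventions, our upper and lower bounds are both of order $\sqrt{dT\log T}$. If the app instead chooses from a bank of $K\le d$ messages, regret grows by at most a factor of order $(K\log K)^{1/4}$. The contexts may include past engagement, which depends on earlier outcomes and on the user's unknown responsiveness.

## 3. Preliminaries

### 3.1 Notations and Problem Setup

Let $K\ge2$ and $T\ge3$. At time $t$ the learner sees a context $X_t$, which gives features $x_{t,a}=\phi(a,X_t)\in\mathbb R^d$ for $a\in[K]$. It chooses $A_t$ and observes $Y_t$. Write $x_t=x_{t,A_t}$. Let $\mathcal H_t$ be the learner's history up to and including $X_t$, and let $\mathcal H_{T+1}$ be its complete history.

The parameter is $\omega^*=(\theta^*,\rho^*)$, where $\theta^*$ is a $d\times J$ matrix and $\rho^*$ is a scalar. Given everything that precedes it, $Y_t$ has a law determined by $\rho^*$ and the index $\eta=\theta^{*\top}x_t$. Its mean is $h(\eta)$. Let $\Theta$ be the set of $d\times J$ matrices whose columns have norm at most one, and put $\Omega=\Theta\times[0,\bar\rho]$. For $\omega=(\theta,\rho)$, the gap of intervention $a$ is
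$$\Delta_{t,a}(\omega)=\max_{a'}h(\theta^\top x_{t,a'})-h(\theta^\top x_{t,a}).$$

The *context mechanism* may choose $X_t$ using the past, its own randomness and $\omega^*$. It cannot anticipate the learner's random draws or future outcome noise.

We write $\mathbf 1_j$ for a standard basis vector, $M^+$ for a pseudoinverse, and $\|M\|_G^2=\operatorname{tr}(M^\top GM)$. The letters $c,C$ denote positive constants that depend only on the outcome model. For the four count models, they depend only on $\bar\rho$.

### 3.2 Count Data Models

Let $f_y(\mu,\rho)$ be the NB probability of $y$, with mean $\mu$ and variance $\mu+\rho\mu^2$. The value $\rho=0$ gives the Poisson law. In the ZINB model, $J=2$, $\theta=(\beta,\gamma)$, $\eta=(u,v)$ and
$$\Pr(Y=y)=\frac{e^v\,\mathbb I\{y=0\}+f_y(e^u,\rho)}{1+e^v},\qquad h(u,v)=\frac{e^u}{1+e^v}.$$
In the NB model, $J=1$, $\Pr(Y=y)=f_y(e^u,\rho)$ and $h(u)=e^u$. Setting $\bar\rho=0$ gives the ZIP and Poisson models.

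**Definition 3.1.** An outcome model is *regular* if the following hold on $[-1,1]^J\times[0,\bar\rho]$.

- **(R1)** The mean $h$ is Lipschitz.
- **(R2)** Some finite-valued function $O$ of $Y$ has a probability vector $F(\eta,\rho)$ that is positive and twice continuously differentiable.
- **(R3)** $\|\eta-\eta'\|\le C\|F(\eta,\rho)-F(\eta',\rho')\|$ for all arguments.

**Proposition 3.1.** *The Poisson, NB, ZIP and ZINB models are regular, with $O=Y\,\mathbb I\{Y\le3\}$.*

The proof is in Section S4.1. We write $O_t$ for the summary of $Y_t$.

## 4. The TS-Count Strategy

The first algorithm is the exact sampler of Liu et al. (2023, Algorithms 1–2), with all parameters drawn jointly.

> **Algorithm 1 (TS-Count).** Input: a prior on $\Omega$. For $t=1,\dots,T$:
> 1. Observe $X_t$ and draw $(\tilde\theta_t,\tilde\rho_t)$ from the law of $\omega^*$ given $\mathcal H_t$.
> 2. Offer $A_t=\arg\max_a h(\tilde\theta_t^\top x_{t,a})$, breaking ties by a fixed rule, and observe $Y_t$.

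Usually $X_t$ is taken to be independent of $\omega^*$ given the earlier history. Step 1 then uses the ordinary count-regression posterior. Otherwise the posterior also includes the likelihood of the contexts.

### 4.1 Estimates Indexed by Hints

The following objects appear only in the analysis of Algorithm 1. The frequentist algorithm uses them explicitly. Put
$$D=C_2\,d\log T,\qquad b=\Gamma\sqrt{T/D},\qquad \lambda=\frac{\Gamma}{m}\sqrt{D/T},\qquad \varepsilon=c_0d^{-1/4},$$
where the model constants $C_2\ge1\ge c_0$ are fixed in Section S4.3. Note that $m\le\Gamma^4\le m^2$ and
$$\lambda mT=\frac{\Gamma^2D}{\lambda m}=\Gamma\sqrt{DT}.\tag{1}$$
If $T<4D$, every policy has regret at most $CT\le 2C\sqrt{DT}$. For the upper bounds we may therefore assume $T\ge4D$, so that $b\ge2$.

A *hint string* at time $t$ is a sequence $z=(s_0,\dots,s_{t-1})$. Together with the observed data, it determines an estimate $(\hat\theta_t(z),\hat\rho(z))\in\Omega$. We also define tolerances $\tau_{t,a}$ and a reference law $\pi$ for the symbols $s_t$, $t\ge1$. The reference law $\pi_0$ of $s_0$ is always uniform.

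**Case I: $\log 2K\ge m$.** The symbol $s_0$ is a point of a $1/T$-net of $\Omega$ with log-cardinality at most $CD$. The estimate always equals $s_0$. All later symbols are blank, $\pi(\text{blank})=1$, and $\tau_{t,a}=0$.

**Case II: $\log 2K<m$.** Let $s_0\in\{0,\dots,T\}$ and $\hat\rho=\bar\rho s_0/T$. Define
$$G_t=DI+\sum_{i<t}x_ix_i^\top,\qquad w_{t,a}^2=x_{t,a}^\top G_t^{-1}x_{t,a},\qquad\tau_{t,a}=b\,w_{t,a}^2.$$
A symbol $s_t$ specifies a matrix $U_t$ as in the table, where $a\in[K]$ and $j\in[J]$. The law $\pi$ is uniform within each row.

| Symbol | $U_t$ | Total mass under $\pi$ |
|---|---|---|
| menu hint $(a,j,\pm)$ | $\pm b\,x_{t,a}\mathbf 1_j^\top$ | $b^{-2}$ |
| alarm $(j,\pm)$ | $\pm\frac12D\varepsilon\,x_t\mathbf 1_j^\top$ | $T^{-1}$ |
| blank | $0$ | $1-b^{-2}-T^{-1}$ |

Starting from $\hat\theta_1=0$, we use an online Newton-type recursion (cf. Hazan, Agarwal and Kale, 2007):
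$$\hat\theta_{t+1}=\Pi_{t+1}\big[\hat\theta_t+G_{t+1}^{-1}(x_t\psi_t^\top+U_t)\big],\qquad \psi_t=(\partial_\eta F)^+(\mathbf 1_{O_t}-F).\tag{2}$$
Here $F$ and $\partial_\eta F$ are evaluated at $(\hat\theta_t^\top x_t,\hat\rho)$, and $\Pi_{t+1}$ projects onto $\Theta$ in the norm $\|\cdot\|_{G_{t+1}}$.

In both cases, we measure the error of a string $z$ relative to $\omega=(\theta,\rho)$ by
$$e_{t,a}=(\theta-\hat\theta_t(z))^\top x_{t,a},\qquad V_t=\max_a\big(\|e_{t,a}\|_\infty-\tau_{t,a}\big)_+,$$
$$\ell_t(z,\omega,a)=\tau_{t,a}+V_t+\lambda^{-1}\big(\|e_{t,a}\|^4+|\rho-\hat\rho(z)|^4\big).\tag{3}$$

### 4.2 Designed Beliefs for a Fixed Parameter

Exact TS can perform poorly when its prior does not describe the environment (Hamidi and Bayati, 2020). For the frequentist result, we apply the adaptive posterior sampling principle of Xu and Zeevi (2023) to hint strings. Related constructions appear in Lattimore and György (2021) and Liu, Wei and Zimmert (2025).

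A *belief* $\nu$ at time $t$ is a finitely supported law of a triple $(Z,\omega,A^*)$. Here $Z$ is a hint string, $\omega\in\Omega$ and $\Delta_{t,A^*}(\omega)=0$. Let $p_\nu$ be the law of $A^*$.

Write $\mathbb E_{\nu,a}$ for expectation when, in addition, $O\sim F(\theta^\top x_{t,a},\rho)$. Let $\nu(z\mid a,o)$ be the resulting posterior probability of $Z=z$. Given a positive distribution $q_t$ on strings, set
$$\Psi_t(p,\nu)=\sum_ap(a)\,\mathbb E_{\nu,a}\Big[\Delta_{t,a}(\omega)-C_0\,\ell_t(Z,\omega,a)-\frac{C_0}{\lambda}\log\frac{\nu(Z\mid a,O)}{q_t(Z)}\Big],$$
where $C_0$ is the constant of Lemma S1.1.

> **Algorithm 2 (TS-Count with designed beliefs).** Set $q_1=\pi_0$. For $t=1,\dots,T$:
> 1. Observe $X_t$ and choose a belief $\nu_t$ that maximizes $\Psi_t(p_{\nu_t},\cdot)$.
> 2. Draw a triple from $\nu_t$, offer its intervention as $A_t$, and observe $Y_t$.
> 3. Set $q_{t+1}(z,s)=\nu_t(z\mid A_t,O_t)\,\pi(s)$.

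Lemma S2.1 shows that the fixed point in Step 1 exists and that $q_{t+1}$ is positive.

### 4.3 Performance Metrics

**Definition 4.1.** The *frequentist regret* is $\mathcal R(T,\omega^*)=\mathbb E\sum_{t\le T}\Delta_{t,A_t}(\omega^*)$, with $\omega^*$ fixed. The *Bayesian regret* $\mathcal R_{\rm Bayes}(T)$ is its average over the prior.

## 5. Regret Analysis

**Assumption 1.** $\|x_{t,a}\|\le1$ for all $t,a$, and $\omega^*\in\Omega$.

This follows from Assumptions 1 and 3 of Liu et al. (2023), with $\bar\rho=1/r_{\min}$.

We do not use their Assumption 2, $Y_t\le Y_{\max}$, which none of the four count laws satisfies. Nor do we use their Conditions 1–5, which bound the observed curvature below by a positive constant. Such a bound can fail even under Assumption 1. At $Y=0$, the ZIP negative log-likelihood has second derivative $\operatorname{sigmoid}'(v)-\operatorname{sigmoid}'(v+e^u)$ in $v$, and this is negative at $(u,v)=(0,-1)$.

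**Theorem 5.1.** *Consider a regular model, in particular Poisson, NB, ZIP or ZINB, under Assumption 1. For every prior and every context mechanism, Algorithm 1 satisfies*
$$\mathcal R_{\rm Bayes}(T)\le C\,\Gamma\sqrt{dT\log T}.$$

The proof is in Section S1. The algorithm needs no tuning, initial exploration or knowledge of $T$. Since $\Gamma\le\sqrt d$, the rate improves on $d\sqrt T\log T$ for every $K$.

**Theorem 5.2.** *Under the same assumptions, for every $\omega^*\in\Omega$ and every context mechanism, Algorithm 2 satisfies*
$$\mathcal R(T,\omega^*)\le C\,\Gamma\sqrt{dT\log T}.$$

The proof is in Section S2. In the next result, proved in Section S3, the context is the list of feature vectors itself.

**Theorem 5.3.** *There are absolute constants $c,d_0>0$ with the following property. Take any of the four count models, $d\ge d_0$, $K\ge2$ and $T\ge d^5$. There are a prior and a context mechanism satisfying Assumption 1 under which every policy has*
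$$\mathcal R_{\rm Bayes}(T)\ge\frac{c\,\Gamma}{(\log 2m)^{1/4}}\sqrt{dT\log T}.$$
*The same lower bound therefore holds for $\sup_{\omega^*}\mathcal R(T,\omega^*)$.*

**Remark 5.1.** Logistic models are regular with $O=Y$, and the unit-variance Gaussian linear model is regular with $O=\mathbb I\{Y>0\}$. Theorem 5.1 thus shows that ordinary TS attains the rate of Jin (2026) in Bayesian regret, for every prior. To our knowledge this is new even for linear rewards.

## 6. Discussion

For long horizons, Theorems 5.1–5.3 determine the worst-case regret of all four count models up to a factor $(\log2m)^{1/4}$. Zero-inflation and unknown dispersion do not change the rate, and the Bayesian guarantee requires no change to exact TS-Count.

The results have three main limitations.

- Algorithm 2 works with exponentially many strings. We prove no new bound for the fast Laplace samplers of Liu et al. (2023).
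- The lower bound uses contexts that depend on the parameter and on past outcomes. Special priors or more restricted contexts can allow smaller regret, as in the linear-Gaussian analysis of Neu et al. (2022).
- The constants are not optimized, and they can grow exponentially if the parameter ball is enlarged. We make no numerical claim for a trial as short as Drink Less.

# Supplement

## S1. Bayesian Regret Bound

We use two lemmas, both proved in Section S4. The first concerns a single decision, so we omit the subscript $t$.

**Lemma S1.1.** *Fix the features, tolerances $\tau_a\ge0$, and a map $z\mapsto(\hat\theta(z),\hat\rho(z))\in\Omega$ on a finite set. Let $(Z,\omega,A^*)$ have any law with $\omega\in\Omega$ and $\Delta_{A^*}(\omega)=0$. Let $A$ be independent of this triple and distributed as $A^*$, and let $O\sim F(\theta^\top x_A,\rho)$. Then, for a model constant $C_0$,*
$$\mathbb E\Delta_A(\omega)\le C_0\big\{\lambda m+\mathbb E\,\ell(Z,\omega,A)+\lambda^{-1}I(Z;O\mid A)\big\}.$$

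The second lemma provides hints that are accurate and carry little information. Neither the learner nor the context mechanism sees them.

**Lemma S1.2.** *Fix any policy and context mechanism, with $\omega^*$ fixed or random. There are random symbols $S_0,\dots,S_T$, forming strings $Z_t=(S_0,\dots,S_{t-1})$, with the following properties. The symbol $S_0$ is a function of $\omega^*$. Each later $S_t$ is a function of $(\omega^*,Z_t,\mathcal H_t,A_t)$ and a fresh coin independent of the whole interaction. Moreover,*
$$\mathbb E\sum_{t=1}^T\ell_t(Z_t,\omega^*,A_t)\le C\Gamma\sqrt{DT},\tag{4}$$
*and every $\mathcal H_{T+1}$-measurable distribution $q$ on strings satisfies*
$$\mathbb E\log\frac{q(Z_{T+1})}{\pi_0(S_0)\prod_{t=1}^T\pi(S_t)}\le\frac{C\Gamma^2D}{m}.\tag{5}$$

**Proof of Theorem 5.1.** Given $\mathcal H_t$, the intervention $A_t$ is independent of $(Z_t,\omega^*)$ and has the same law as the optimal intervention. The tolerances and the map from strings to estimates are $\mathcal H_t$-measurable. Hence Lemma S1.1 applies conditionally on $\mathcal H_t$. Put $I_t=I(Z_t;O_t\mid\mathcal H_t,A_t)$. By (1) and (4),
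$$\mathcal R_{\rm Bayes}(T)\le C\Gamma\sqrt{DT}+C_0\lambda^{-1}\sum_tI_t.\tag{6}$$

Let $H_t=H(Z_t\mid\mathcal H_t)$ be the conditional entropy. The conditional independence above gives $H(Z_t\mid\mathcal H_t,A_t,O_t)=H_t-I_t$. Conditioning reduces entropy, and entropy is at most cross-entropy. Therefore
$$H_{t+1}=H(Z_t\mid\mathcal H_{t+1})+H(S_t\mid Z_t,\mathcal H_{t+1})\le H_t-I_t-\mathbb E\log\pi(S_t).$$
Likewise $H_1\le-\mathbb E\log\pi_0(S_0)$.

Let $q$ be the law of $Z_{T+1}$ given $\mathcal H_{T+1}$, so that $H_{T+1}=-\mathbb E\log q(Z_{T+1})$. Summing over $t$ shows that $\sum_tI_t$ is at most the left side of (5). Substituting into (6) and using (1) completes the proof. ∎

## S2. Frequentist Regret Bound

The following lemma is proved in Section S4.4.

**Lemma S2.1.** *If $q_t$ is positive, a belief $\nu_t$ as in Algorithm 2 exists, and it gives positive probability to every string. For every $z$ and every $\omega\in\Omega$,*
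$$\sum_ap_{\nu_t}(a)\Big[\Delta_{t,a}(\omega)-C_0\ell_t(z,\omega,a)-\frac{C_0}\lambda\sum_oF_o(\theta^\top x_{t,a},\rho)\log\frac{\nu_t(z\mid a,o)}{q_t(z)}\Big]\le C_0\lambda m.\tag{7}$$

**Proof of Theorem 5.2.** Take the hints of Lemma S1.2 and apply (7) with $(z,\omega)=(Z_t,\omega^*)$. Given $(\mathcal H_t,Z_t)$, the intervention $A_t$ has law $p_{\nu_t}$. Hence
$$\mathcal R(T,\omega^*)\le C_0\lambda mT+C_0\,\mathbb E\sum_t\ell_t(Z_t,\omega^*,A_t)+\frac{C_0}\lambda\,\mathbb E\sum_t\log\frac{\nu_t(Z_t\mid A_t,O_t)}{q_t(Z_t)}.$$

All these logarithms are bounded. Indeed, (R2) keeps $\nu_t(z\mid a,o)/\nu_t(z)$ between two positive constants. Inequality (7) then gives a deterministic positive lower bound on $\nu_t(z)/q_t(z)$, and inductively on $q_t(z)$.

By Step 3 of the algorithm, $\nu_t(Z_t\mid A_t,O_t)=q_{t+1}(Z_{t+1})/\pi(S_t)$. The last sum therefore telescopes, and its expectation is the left side of (5) with $q=q_{T+1}$. Now apply (1), (4) and (5). ∎

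## S3. Lower Bound

We prove Theorem 5.3. The hidden good arm and the product menus follow Jin (2026). Gaining $\sqrt{\log T}$ by passing through many scales of uncertainty is an idea of Li, Wang and Zhou (2019). A thinning argument transfers the construction to counts. All constants in this section are absolute.

**Step 1: a Gaussian surrogate.** Fix any $\rho^*$, and set $\gamma^*=0$ in the zero-inflated models. Let $P_u$ be the outcome law when $x^\top\beta=u$. Let $N\sim P_{\log2}$, so that $\mathbb EN\le2$.

Each $P_u$ is a mixed Poisson law. Its intensity is $e^u$ times a variable whose law does not depend on $u$. For $u\le\log2$, keeping each of $N$ points with probability $e^u/2$ therefore produces $P_u$.

Let $\tilde P_u$ be the law of the number of positive values among $N$ independent $\mathcal N(u,2/\pi)$ *latent variables*. This keeps each point with probability $\Phi(u\sqrt{\pi/2})=e^u/2+O(u^2)$. Data processing gives
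$$\mathrm{KL}(\tilde P_u\|\tilde P_{u'})\le2(u-u')^2\quad\text{for all }u,u',\qquad\mathrm{KL}(\tilde P_u\|P_u)\le Cu^4\quad\text{for }|u|\le\tfrac12.\tag{8}$$
Until Step 6, outcomes follow $\tilde P_u$ and $\beta\sim\mathcal N(0,T^{-1/4}I_d)$.

**Step 2: parameters.** Let $d_1=\lfloor10^{-4}d\rfloor$.

- If $K\le d$, take $L=1$ and $k=\min\{K,d_1\}$.
- If $K>d$, take $L=\min\{\lfloor\log K/\log d\rfloor,\lfloor d_1/2\rfloor\}$ and $k=\lfloor d_1/L\rfloor$.

In both cases, for $d_0$ large,
$$k\ge2,\qquad k^L\le K,\qquad kL\le10^{-4}d,\qquad L^2k\ge c\,\Gamma^4/\log 2m.\tag{9}$$
With a constant $c_1$ chosen in Step 4, put
$$M=\Big\lfloor\frac{c_1d\log T}{L\sqrt k}\Big\rfloor,\qquad n=\Big\lfloor\frac TM\Big\rfloor,\qquad d'=\Big\lfloor\frac d{2L}\Big\rfloor,$$
$$\delta^2=\frac k{100n},\qquad s^2=\frac{L\delta^2}{576\sqrt{3k}},\qquad\alpha=\frac{576\sqrt{3k}}{d'}.$$
By (9), $k\le d'$ and $\alpha\le1/2$. Since $T\ge d^5$ and $d_0$ is large, we also have $1\le M\le T/2$, $ns^2\le L\sqrt k$, $s^2\le T^{-1/2}$ and
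$$(L\delta)^2\asymp L\sqrt k\,\frac{d\log T}{T}.\tag{10}$$

**Step 3: the contexts.** Use $M$ blocks of $n$ decisions, with one menu per block. Any remaining decisions have zero features. At the start of a block, condition on all variables generated so far other than $\beta$, including the latent ones. We verify inductively that $\beta$ then has a Gaussian law $\mathcal N(\bar\beta,\Sigma)$.

Call the block *live* if $\Sigma$ has more than $Ld'$ eigenvalues that are at least $s^2$. Otherwise offer zero features.

In a live block there is an $Ld'$-dimensional subspace, orthogonal to $\bar\beta$, on which $x^\top\Sigma x\ge s^2\|x\|^2$. Choose a basis matrix $W$ of it with $W^\top\Sigma W=s^2I$. Then $\|W\|_{\rm op}\le1$ and $W^\top\beta\sim\mathcal N(0,s^2I)$. Draw
$$\xi\sim\mathcal N\big(\alpha W^\top\beta,\ \alpha(1-\alpha)s^2I\big).$$
For the analysis only, write $\zeta=W^\top\beta-\xi$. The vectors $\xi$ and $\zeta$ are independent centered Gaussians, with covariances $\alpha s^2I$ and $(1-\alpha)s^2I$. Split each into $L$ parts $\xi_g,\zeta_g\in\mathbb R^{d'}$.

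Independently for each $g\in[L]$, draw $i_g$ uniformly from $[k]$. Then draw a uniform orthonormal frame $v_{g,1},\dots,v_{g,k}$ subject to $v_{g,i_g}=\xi_g/\|\xi_g\|$. By rotation invariance, the frames, the indices $i_g$, the norms $\|\xi_g\|$ and $\zeta$ are mutually independent. The menu is
$$x_a=L^{-1/2}\,W(v_{1,a_1};\dots;v_{L,a_L}),\qquad a\in[k]^L,$$
padded with duplicates to size $K$. These vectors satisfy $\|x_a\|\le1$ and $x_a^\top\Sigma x_a=s^2$.

The new variables depend on $\beta$ only through $\xi$ and the latent variables. These are linear Gaussian observations, so the induction holds.

**Step 4: blocks are likely to be live.** Conditioning on $\xi$ lowers $\log\det\Sigma$ by $-Ld'\log(1-\alpha)\le2Ld'\alpha$. Each latent variable lowers it by at most $\pi s^2/2$. The expected decrease in one block is thus at most
$$2Ld'\alpha+\pi ns^2\le C_3L\sqrt k,$$
where $C_3$ does not depend on $c_1$.

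If a block is not live, at least $d/2$ eigenvalues are below $T^{-1/2}$, and none exceeds $T^{-1/4}$. The total decrease is then at least $(d/8)\log T$. Take $c_1=1/(16C_3)$. By Markov's inequality, all blocks are live with probability at least $1/2$.

**Step 5: regret in a live block.** Put $\delta_g=\|\xi_g\|/\sqrt L$ and $\chi_{g,i}=v_{g,i}^\top\zeta_g/\sqrt L$. Then
$$u_a:=x_a^\top\beta=\sum_g\big(\delta_g\mathbb I\{a_g=i_g\}+\chi_{g,a_g}\big).$$
Gaussian moments give
$$\mathbb E\delta_g^2=\delta^2,\qquad\mathbb E\delta_g^4\le3\delta^4,\qquad\mathbb E\max_i\chi_{g,i}^4\le3ks^4/L^2=(\delta/24)^4.\tag{11}$$
Hölder's inequality then gives $\mathbb E\delta_g\ge\delta/\sqrt3$.

Fix $g$. Condition on the frames, the norms, $\zeta$ and all indices other than $i_g$. Let $n_i$ count the decisions in the block with $a_g=i$. Let $Q_i$ be the law of the block's interventions and outcomes when $i_g=i$, and let $Q_0$ be their law when $\delta_g$ is replaced by zero.

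By (8), $\mathrm{KL}(Q_0\|Q_i)\le2\delta_g^2\,\mathbb E_{Q_0}n_i$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_i\mathbb E_{Q_i}n_i\le\frac nk+n\delta_g\sqrt{n/k}.$$
Compare the learner with the arm $(i_1,\dots,i_L)$. The expected sum of $\max_au_a-u_{A_t}$ over the block is at least
$$n\sum_g\mathbb E\Big[\frac{\delta_g}2-\delta_g^2\sqrt{\frac nk}-2\max_i|\chi_{g,i}|\Big]\ge nL\delta\Big(\frac1{2\sqrt3}-\frac1{10}-\frac1{12}\Big)\ge\frac{nL\delta}{12}.$$

Let $R=\sum_t(\max_au_{t,a}-u_{t,A_t})\ge0$. Step 4 and $Mn\ge T/2$ give $\mathbb ER\ge TL\delta/48$. By (11) and Minkowski's inequality,
$$\mathbb E\max_au_{t,a}^4\le(2L\delta)^4.\tag{12}$$
In particular $\mathbb ER^2\le(4TL\delta)^2$. By the Paley–Zygmund inequality, the event $\mathcal E=\{R\ge TL\delta/96\}$ has probability at least an absolute constant $c_2>0$.

**Step 6: return to the count model.** Now let $Y_t\sim P_u$, where $u=x_t^\top\beta$. After seeing $Y_t$, the context mechanism draws $N$ and the latent variables from their surrogate conditional law given $(u,Y_t)$. This is possible because $\tilde P_u$ has full support. It updates $(\bar\beta,\Sigma)$ by the Gaussian formulas and builds menus as before.

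For fixed $\beta$, the two experiments differ only in the conditional laws of the outcomes $Y_t$. Apply the chain rule, (8), (12) and (10). The KL divergence of the surrogate experiment from the count experiment, integrated over $\|\beta\|\le1/2$, is at most
$$CT(L\delta)^4\le Cd^4(\log T)^2/T\le CT^{-1/5}(\log T)^2.$$
Also $\Pr(\|\beta\|>1/2)\le4dT^{-1/4}\le4T^{-1/20}$.

Take as prior the Gaussian law conditioned on $\|\beta\|\le1/2$. For $d_0$ large, Pinsker's inequality shows that $\mathcal E$ has probability at least $c_2/2$ in the count experiment.

On $|u|\le1/2$, the mean has derivative at least $e^{-1/2}/2$ in $u$. Hence $\mathcal R_{\rm Bayes}(T)\ge cTL\delta$. By (10), this is of order $(L^2k)^{1/4}\sqrt{dT\log T}$, and (9) completes the proof. ∎

## S4. Technical Lemmas

### S4.1 Proof of Proposition 3.1

Condition (R1) is immediate. With $\mu=e^u$,
$$f_0=\exp\Big(-\int_0^\mu\frac{dy}{1+\rho y}\Big),\qquad\frac{(y+1)f_{y+1}}{f_y}=\frac{(1+y\rho)\mu}{1+\rho\mu}.$$
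These expressions are positive and smooth, including at $\rho=0$. This proves (R2).

For $y=1,2,3$ we have $F_y=\varsigma f_y$. Here $\varsigma=1/(1+e^v)$ with zero-inflation, and $\varsigma=1$ without it. Define
$$R_1=\frac{3F_3}{F_2}-\frac{2F_2}{F_1}=\frac{\rho\mu}{1+\rho\mu},\qquad R_0=\frac{2F_2}{F_1}-R_1=\frac\mu{1+\rho\mu}.$$
Then $\mu=R_0/(1-R_1)$, $\rho=R_1/R_0$ and $\varsigma=F_1/f_1(\mu,\rho)$.

On the parameter box, all these quantities are bounded and all denominators are bounded away from zero. Hence $(\mu,\rho,\varsigma)$ is a Lipschitz function of $F$. So are $u=\log\mu$ and, when present, $v=\log(1/\varsigma-1)$. This proves (R3). ∎

### S4.2 Proof of Lemma S1.1

Let $\bar\theta=\mathbb E\theta$ and $(\bar\theta_Z,\bar\rho_Z)=\mathbb E[\omega\mid Z]$, and put $Q=\bar\theta_Z-\bar\theta$. Since $A$ and $A^*$ have the same law,
$$\mathbb E\Delta_A=\mathbb E\big[h(\theta^\top x_{A^*})-h(\bar\theta^\top x_{A^*})\big]+\mathbb E\big[h(\bar\theta^\top x_A)-h(\theta^\top x_A)\big].$$
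By (R1),
$$\mathbb E\Delta_A\le C\sum_{A'\in\{A,A^*\}}\Big(\mathbb E\|(\theta-\bar\theta_Z)^\top x_{A'}\|_\infty+\mathbb E\|Q^\top x_{A'}\|\Big).\tag{13}$$

For every $a$, we have $(\theta-\bar\theta_Z)^\top x_a=e_a-\mathbb E[e_a\mid Z]$. Its supremum norm is at most $2\tau_a+V+\mathbb E[V\mid Z]$. The first expectation in (13) is therefore at most $2\mathbb E\tau_A+2\mathbb EV$.

For the second, let $\Sigma=\mathbb E x_Ax_A^\top$. This matrix has rank at most $m$, and $x_{A'}$ lies in its range almost surely. Cauchy–Schwarz and the independence of $A$ and $Z$ give
$$\mathbb E\|Q^\top x_{A'}\|\le\big(\mathbb E\,x_{A'}^\top\Sigma^+x_{A'}\big)^{1/2}\big(\mathbb E\|Q\|_\Sigma^2\big)^{1/2}\le\big(m\,\mathbb E\|Q^\top x_A\|^2\big)^{1/2}.\tag{14}$$

Fix $a$, and put
$$f_Z=F(\bar\theta_Z^\top x_a,\bar\rho_Z),\qquad g_Z=\mathbb E[F(\theta^\top x_a,\rho)\mid Z].$$
Write $\operatorname{Var}$ for the sum of the coordinate variances. It equals half the mean squared distance between two independent copies, so (R3) gives
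$$\mathbb E\|Q^\top x_a\|^2=\operatorname{Var}(\bar\theta_Z^\top x_a)\le C\operatorname{Var}(f_Z)\le2C\operatorname{Var}(g_Z)+2C\,\mathbb E\|f_Z-g_Z\|^2.$$

The vector $g_Z$ is the law of $O$ given $Z$ and $A=a$. Pinsker's inequality therefore gives $\operatorname{Var}(g_Z)\le2I(Z;O\mid A=a)$.

Next, expand $F$ to second order about the conditional mean $(\bar\theta_Z^\top x_a,\bar\rho_Z)$. The linear term has conditional expectation zero. Since the conditional mean minimizes conditional squared error,
$$\|f_Z-g_Z\|\le C\,\mathbb E\big[\|e_a\|^2+|\rho-\hat\rho(Z)|^2\,\big|\,Z\big].$$
Square this, apply Jensen's inequality, and average over the law of $A$. We obtain
$$\mathbb E\|Q^\top x_A\|^2\le C\big\{I(Z;O\mid A)+\mathbb E\|e_A\|^4+\mathbb E|\rho-\hat\rho(Z)|^4\big\}.$$
Substitute into (14), use $\sqrt{my}\le\lambda m+y/\lambda$, and return to (13). ∎

### S4.3 Proof of Lemma S1.2

Since $\Gamma^4\ge m$,
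$$\Gamma^2D/m\ge D/\sqrt d\ge\sqrt d\log T\ge1.\tag{15}$$

In Case I, let $S_0$ be the net point nearest to $\omega^*$. All errors are $O(1/T)$, so (4) follows from (1) and (15). The left side of (5) is at most the log-cardinality of the net, which is at most $CD=C\Gamma^2D/m$. We now treat Case II.

**The hints.** Choose $S_0$ so that $|\hat\rho-\rho^*|\le\bar\rho/T$. Evaluate all errors at $(Z_t,\omega^*)$, and write
$$e_t=e_{t,A_t},\qquad w_t=w_{t,A_t},\qquad B_t=\mathbb I\{\|e_t\|_\infty>\varepsilon\}.$$

- If $B_t=1$, send the alarm that names a largest coordinate of $e_t$ in absolute value, and its sign.
- If $B_t=0$, then with probability $\alpha_t=V_t/(b\Gamma^2)$ send the menu hint that names an arm, coordinate and sign attaining $V_t$. Otherwise send a blank.

Here $\alpha_t\le1$, because $V_t\le2\le b$ and $\Gamma\ge1$.

**A potential inequality.** Let $E_t=\theta^*-\hat\theta_t$ and $\Lambda_t=\|E_t\|_{G_t}^2$, so that $\Lambda_1\le JD$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, and $G_{t+1}^{-1}\preceq G_t^{-1}$. Expanding (2) therefore gives
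$$\Lambda_{t+1}-\Lambda_t\le\|e_t\|^2-2\psi_t^\top e_t+2\|\psi_t\|^2w_t^2-2\big\{\operatorname{tr}(U_t^\top E_t)-\|U_t\|_{G_t^{-1}}^2\big\}.\tag{16}$$

By (R3), the smallest singular value of $\partial_\eta F$ is bounded below. Thus $\|\psi_t\|\le C$. Let $\mathbb E_t$ denote expectation given $(\omega^*,Z_t,\mathcal H_t,A_t)$. Taylor's theorem gives
$$\|\mathbb E_t\psi_t-e_t\|\le C(\|e_t\|^2+1/T).$$
Since $\|e_t\|_\infty\le2$, there are model constants $c_0\in(0,1]$ and $C_1$ such that
$$\|e_t\|^2-2\,\mathbb E_t\psi_t^\top e_t\le-\tfrac12\|e_t\|^2+C_1\mathbb I\{\|e_t\|_\infty>c_0\}+C/T.$$
This fixes $c_0$. The indicator is at most $B_t$. Set $C_2=\max\{1,4C_1/c_0^2\}$, which ensures $D\varepsilon^2\ge4C_1$.

For a menu hint, the braces in (16) equal $b(\|e_{t,a}\|_\infty-bw_{t,a}^2)=bV_t$. For an alarm, they are at least $\frac12D\varepsilon^2-\frac14D\varepsilon^2$, because $w_t^2\le1/D$. Hence
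$$\mathbb E_t\Lambda_{t+1}-\Lambda_t\le-\tfrac12\|e_t\|^2-\tfrac14D\varepsilon^2B_t-2\Gamma^{-2}(1-B_t)V_t^2+Cw_t^2+C/T.\tag{17}$$

Since $w_t\le1$, the determinant argument of Abbasi-Yadkori, Pál and Szepesvári (2011) gives
$$\sum_tw_t^2\le2\sum_t\log(1+w_t^2)=2\log\frac{\det G_{T+1}}{\det G_1}\le2d\log(1+T)\le CD.$$
Sum (17) over $t$, using $\Lambda_{T+1}\ge0$. Together with $B_tV_t^2\le4B_t$, this yields
$$\mathbb E\sum_t\|e_t\|^2\le CD,\qquad\mathbb E\sum_tB_t\le C\sqrt d,\qquad\mathbb E\sum_tV_t^2\le C\Gamma^2D.\tag{18}$$

**Proof of (4).** First, $\sum_t\tau_{t,A_t}\le CbD=C\Gamma\sqrt{DT}$. Next, Cauchy–Schwarz and (18) give $\mathbb E\sum_tV_t\le C\Gamma\sqrt{DT}$. Finally, $\|e_t\|^4\le J\varepsilon^2\|e_t\|^2+16J^2B_t$, so (18) and (15) give
$$\mathbb E\sum_t\big(\|e_t\|^4+|\rho^*-\hat\rho|^4\big)\le CD/\sqrt d\le C\Gamma^2D/m.$$
Combining these three bounds with (3) and (1) proves (4).

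**Proof of (5).** Let $\pi_t^*$ be the conditional law used to draw $S_t$. The hints do not affect the interaction. Given $(\omega^*,\mathcal H_{T+1})$, the realized string therefore has probability $\prod_{t=1}^T\pi_t^*(S_t)$. By Gibbs' inequality, the left side of (5) is at most
$$\log(T+1)+\mathbb E\sum_t\mathrm{KL}(\pi_t^*\|\pi).$$

When $B_t=1$, the divergence equals $\log(2JT)$. When $B_t=0$, use $b^{-2}+T^{-1}\le1/2$ and $\log y\le y$ to get
$$\begin{aligned}\mathrm{KL}(\pi_t^*\|\pi)&\le\alpha_t\log(2JKb^2\alpha_t)-\log(1-b^{-2}-T^{-1})\\&\le\alpha_t\log(2JK)+b^2\alpha_t^2+2b^{-2}+2T^{-1}.\end{aligned}$$

By (18), both $\mathbb E\sum_t\alpha_t$ and $\mathbb E\sum_tb^2\alpha_t^2$ are at most $CD/\Gamma^2$. Also $Tb^{-2}=D/\Gamma^2$. The total is therefore at most
$$C\sqrt d\log T+CD\,\Gamma^{-2}\log 2K.$$
In Case II, $\log 2K=\Gamma^4/m$. Together with (15), this proves (5). ∎

### S4.4 Proof of Lemma S2.1

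We omit the subscript $t$. The set $\mathcal S$ of triples $(z,\omega,a^*)$ with $\Delta_{a^*}(\omega)=0$ is compact. Associate with a belief $\nu$ the finite vector with components
$$p_\nu(a),\qquad\mathbb E_\nu[\Delta_a(\omega)-C_0\ell(Z,\omega,a)],\qquad M_a(z,o)=\mathbb E_\nu\big[\mathbb I\{Z=z\}F_o(\theta^\top x_a,\rho)\big].$$
These vectors form the convex hull of a continuous image of $\mathcal S$, which is a compact convex set.

**Existence.** The only part of $\Psi(p,\nu)$ that is nonlinear in this vector is
$$-\frac{C_0}\lambda\sum_ap(a)\sum_{z,o}M_a(z,o)\log\frac{M_a(z,o)}{q(z)\sum_{z'}M_a(z',o)}.\tag{19}$$
It is concave in $M$ by the log-sum inequality. It is continuous because (R2) bounds the sums in the denominator away from zero.

The map that sends the vector of $\nu$ to the set of vectors maximizing $\Psi(p_\nu,\cdot)$ thus has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\nu$.

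By Carathéodory's theorem, a bounded number of atoms suffices. The fixed points then form a compact-valued correspondence with closed graph in the features, estimates, tolerances and $q$. A measurable choice is therefore possible.

**Positivity.** Suppose $\nu(Z=z)=0$. Move a fraction $y$ of the mass to a triple with string $z$. By (19), this changes $\Psi(p_\nu,\cdot)$ by $(C_0/\lambda)\,y\log(1/y)+O(y)$. The change is positive for small $y$, which contradicts maximality.

**The inequality.** All $M_a(z,o)$ are now positive, so (19) is differentiable at $\nu$. The partial derivative of its inner sum with respect to $M_a(z,o)$ is $\log\{\nu(z\mid a,o)/q(z)\}$.

Given $(z,\omega)$, choose $a^*$ optimal for $\omega$. The derivative of $\Psi(p_\nu,\cdot)$ from $\nu$ toward the point mass at $(z,\omega,a^*)$ equals the left side of (7) minus $\Psi(p_\nu,\nu)$. By maximality, this derivative is nonpositive.

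It remains to bound $\Psi(p_\nu,\nu)$. Let $\nu_Z$ be the marginal law of $Z$. Then
$$\mathbb E_{\nu,a}\log\frac{\nu(Z\mid a,O)}{q(Z)}=I(Z;O\mid A=a)+\mathrm{KL}(\nu_Z\|q)\ge I(Z;O\mid A=a).$$
Lemma S1.1 now gives $\Psi(p_\nu,\nu)\le C_0\lambda m$, which proves (7). ∎
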